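# The Optimal Finite-Length Scaling of the Frame Error Rate Under Window Decoding Near the Capacity of the BEC and the BSC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the scaling law of Sokolovskii, Graell i Amat, and Brännström for window decoding of spatially coupled codes can be improved by changing the code and the decoder at a fixed latency. Consider a frame of $T\Lambda$ bits, with $T$ an integer, in which each code bit must be decided within $\Lambda$ channel uses. Let $z=(C-R)\sqrt{\Lambda/V}$, where $C$ is the capacity, $R$ the rate, and $V$ the dispersion. Suppose that $z\to\infty$, $z=o(\Lambda^{1/20})$, and $TQ(z)$ is bounded. For the binary erasure and binary symmetric channels, we prove that the smallest frame error rate (FER) over all codes and decoders is $(1+o(1))(1-e^{-TQ(z)})$. This value is attained by $T$ independent block codes. In this regime, coupling therefore cannot lower the optimal FER at equal latency even by a constant factor. For linear codes over erasure channels and decoders that never guess, we prove a corresponding asymptotic bound that also covers positive rates at a fixed distance below capacity. It is attained by Reed–Solomon codes over large fields.

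## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes approach capacity under belief propagation (BP) decoding [2]. Their frames are long, so they are usually decoded within a window that slides along the chain [3]. The latency is then set by the window rather than by the frame.

Olmos and Urbanke [4] proposed a scaling law for the FER of these codes over the binary erasure channel (BEC). Sokolovskii *et al.* [1] refined it and extended it to window decoding, and later to a limited number of iterations [5]. They found that a window decoder relies on a single decoding wave, which stalls at a constant rate along the chain. They used the resulting law to compare designs of equal latency.

These laws describe particular ensembles and do not say what the best code of a given latency can do. Overlapping windows might offer an advantage over disjoint blocks, and at very short delays convolutional codes can indeed beat block-code bounds [6]. Pinsker [7] showed that, without feedback, the error exponent with respect to delay is limited by the sphere-packing exponent; see also Sahai [8]. For streaming codes, Lee *et al.* gave achievability bounds in the moderate deviations and central limit regimes [9], and determined the moderate deviations constant for symmetric channels [10]. Su *et al.* [11] computed the error probability of random linear streaming codes over large fields. To our knowledge, the published converses fix only the logarithm of the error probability, to first order. They leave room for coupling to gain an unbounded factor in FER.

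In this paper, we determine the optimal FER under window decoding up to a factor $1+o(1)$, for frames whose length is a multiple of the latency. Theorem 1 treats all codes and decoders over the BEC and the binary symmetric channel (BSC), in the near-capacity regime stated in the abstract. Theorem 2 treats linear codes over erasure channels with decoders that never guess, and also allows a fixed gap to capacity. In both cases the optimal law has the exponential form found in [1], and the optimum is reached without coupling.

The proof compares independent noise with random *periodic* noise whose period equals the latency. No single window can distinguish the two, and we show that periodic noise can only make failure of the frame less likely. Periodic erasure patterns are a standard tool in converses for adversarial streaming [12]. Counting periodic words also gives the classical lower bound for decycling sets of de Bruijn graphs [13]. Our comparison lemma is a simple case of positive association [14], and our removal of past channel outputs adapts the feedforward argument of [7], [8], [10] to frame errors.

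## II. Preliminaries

A uniformly chosen word $x$ of a code of length $n=T\Lambda$ is transmitted, where $T\ge1$ is an integer. A *window decoder of latency $\Lambda$* decides each symbol $x_t$ from the outputs $y_1,\dots,y_{\min(n,t+\Lambda-1)}$. Its memory and complexity are unrestricted. The FER $P_{\mathsf f}$ is the probability that some symbol is wrong or left undecided. We write $P^\star_{\mathsf f}(n,\Lambda,R)$ for its minimum over all such decoders and all binary codes with at least $2^{nR}$ words.

The channel parameter $\epsilon$ is fixed. For the BEC, $0<\epsilon<1$, $C=1-\epsilon$, and we set $\chi=1$. For the BSC, $0<\epsilon<1/2$, $C=1-h_2(\epsilon)$, and we set $\chi=\log_2\frac{1-\epsilon}{\epsilon}$. In both cases $V=\chi^2\epsilon(1-\epsilon)$.

Let $B\sim\operatorname{Bin}(\Lambda,\epsilon)$ and $b_j=\Pr\{B=j\}$. Let $\bar B(\mu)$ be the linear interpolation of $j\mapsto\Pr\{B>j\}$. It is convex to the right of the mode. We use Hoeffding's inequality, including its maximal form [17], and three further standard facts.

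- $\Pr\{B\ge\lfloor\epsilon\Lambda\rfloor\}\ge1/2$ [18].
- If $z\to\infty$ and $z=o(\Lambda^{1/6})$, then [16, Ch. VII]
$$\bar B\big(\epsilon\Lambda+z\sqrt{\epsilon(1-\epsilon)\Lambda}\big)\sim Q(z),\tag{1}$$
where $Q$ is the Gaussian tail function.
- By Shannon's bound [15, Th. 2], for every $g>0$ there is a code of length $\ell$ with $2^k$ words and error probability at most
$$\Pr\big\{\ell C-\chi(\operatorname{Bin}(\ell,\epsilon)-\epsilon\ell)\le k+g\big\}+2^{-g}.\tag{2}$$

### A. Finite-Length Scaling of SC-LDPC Ensembles in [1]

The ensembles of [1] have $L$ positions of $N$ bits and variable node degree $d_{\mathsf v}$. A window of $W$ positions has latency $\Lambda=N(W+d_{\mathsf v}-1)$. For long chains, the predicted FER is

$$P_{\mathsf f}\approx1-\exp\Big(-\frac{\epsilon L}{\mu_0}\Big),\qquad 
\mu_0=\frac{\sqrt{2\pi}}{\breve\theta}\int_0^{\breve\gamma\sqrt{N/\breve\nu}\,(\epsilon^*-\epsilon)}(1-Q(s))\,e^{s^2/2}\,\mathrm ds .\tag{3}$$

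Here $\epsilon^*$ is the BP threshold and $\breve\gamma,\breve\nu,\breve\theta$ are constants of the ensemble. We use (3) only for comparison, in Section V.

## III. Optimal Scaling Law

**Theorem 1.** *Consider the BEC or the BSC, let $n=T\Lambda$, and put $z=(C-R)\sqrt{\Lambda/V}$. If $z\to\infty$, $z=o(\Lambda^{1/20})$, and $TQ(z)=O(1)$, then*

$$P^\star_{\mathsf f}(n,\Lambda,R)=(1+o(1))\big(1-e^{-TQ(z)}\big).\tag{4}$$

*This is attained by $T$ independent block codes of length $\Lambda$.*

For example, fix a target FER $p\in(0,1)$ and let $T\to\infty$ with $\ln T=o(\Lambda^{1/10})$. Define $z_0$ by $TQ(z_0)=-\ln(1-p)$. A shift of $z_0$ by $\eta/z_0$ multiplies $Q(z_0)$ by $e^{-\eta}+o(1)$. Hence the largest achievable rate is $C-\sqrt{V/\Lambda}\,\big(z_0+o(1/z_0)\big)$.

A decoder for an erasure channel *never guesses* if it always either outputs the correct symbol or declares it erased. BP is such a decoder.

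**Theorem 2.** *Consider linear $[n,k]$ codes over finite fields $\mathbb F$, used on the erasure channel with erasure probability $\epsilon$. Suppose that $n=T\Lambda$, $\Lambda\to\infty$, $k/n$ is bounded away from zero, and $q=\bar B((n-k)/T)\to0$. Every window decoder of latency $\Lambda$ that never guesses has*

$$P_{\mathsf f}\ge(1-o(1))\big(1-e^{-Tq}\big).\tag{5}$$

*For arbitrary window decoders, the right side is multiplied by $1-1/|\mathbb F|$. If $|\mathbb F|\ge\Lambda$, then $T$ independent Reed–Solomon codes attain (5).*

Both theorems follow from a statement about local events, which we prove in the rest of this section.

### A. Decoding Failure as a System of Local Alarms

A *pattern* is a vector $u\in\{0,1\}^n$, and $|u|$ is its weight. The *windows* are $\mathcal W_t=\{t,\dots,t+\Lambda-1\}$ for $1\le t\le n-\Lambda+1$. We write $S_t$ for the weight of $u$ in $\mathcal W_t$.

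An *alarm system with budget $M$* is a family of sets $D_t\subseteq\{0,1\}^n$ with three properties:

1. Membership in $D_t$ depends only on the coordinates in $\mathcal W_t$.
2. Each $D_t$ is increasing: if $u\in D_t$ and $u'\ge u$, then $u'\in D_t$.
3. Every pattern with $|u|>M$ belongs to some $D_t$.

We say that $u$ *raises* alarm $t$ if $u\in D_t$. An increasing event that depends on only part of a window can be merged into that window's alarm. Let $P$ be the probability that an i.i.d. Bernoulli($\epsilon$) pattern raises some alarm. We may assume that the zero pattern raises none, since otherwise $P=1$.

**Proposition 3.** *Fix $0<\epsilon<\rho<1$. Consider any sequence of alarm systems with $\Lambda\to\infty$, $m=M/T\le\rho\Lambda$, and $q=\bar B(m)\to0$. Then*

$$P\ge(1-o(1))(1-e^{-Tq}).$$

The statement covers every sequence, so the $o(1)$ is uniform over systems with the given parameters. By passing to subsequences, it suffices to treat $Tq\to0$ and $\liminf Tq>0$ separately.

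### B. Periodic Patterns

Split the coordinates into $\Lambda$ *classes* according to their residue modulo $\Lambda$. Let $u$ be i.i.d., and let $\tilde u$ consist of $T$ repetitions of $u_1,\dots,u_\Lambda$.

**Lemma 4.** *If each $A_t$ is increasing and determined by $\mathcal W_t$, then $\Pr\{\tilde u\in\bigcup_tA_t\}\le\Pr\{u\in\bigcup_tA_t\}$.*

*Proof.* Condition on all coordinates outside one class. Each window contains exactly one coordinate of that class. Avoiding all the $A_t$ therefore means that the $i$th coordinate of the class lies in a set $\Gamma_i\in\{\emptyset,\{0\},\{0,1\}\}$, for every $i$. These sets are nested.

Replacing the independent coordinates of the class by one common Bernoulli variable changes the probability of avoidance from $\prod_i\Pr(\Gamma_i)$ to $\min_i\Pr(\Gamma_i)$, which is at least as large. Distinct classes remain independent, so we can make this replacement for each class in turn. ∎

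Now order the classes uniformly at random. Let $u^{(j)}$ be the pattern that equals one exactly on the first $j$ classes. If $B$ is independent of the order, then $u^{(B)}$ has the law of $\tilde u$.

A coordinate is *covered* by a pattern if it lies in a window whose alarm that pattern raises. Let $F_j\in[0,T]$ be the number of coordinates of the $j$th class that are covered by $u^{(j)}$.

**Lemma 5.** *For every order of the classes,*

$$\sum_{j=1}^{\Lambda}F_j\ge T(\Lambda-m),\qquad\text{and}\qquad F_i\le2F_j\ \text{ for } i\le j.$$

*Proof.* Define a pattern $u^*$ as follows. For a coordinate $s$ in the $j$th class, set $u^*_s=1$ exactly when $s$ is not covered by $u^{(j)}$. Then $|u^*|=n-\sum_jF_j$.

Suppose that $u^*\in D_t$. Among the ones of $u^*$ in $\mathcal W_t$, take the coordinate $s$ whose class has the largest rank $j$. Then $u^*\le u^{(j)}$ on $\mathcal W_t$, so $u^{(j)}\in D_t$. Thus $u^{(j)}$ covers $s$, a contradiction. Hence $u^*$ raises no alarm and $|u^*|\le M$, which proves the first claim.

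The set covered by $u^{(j)}$ contains the set covered by $u^{(i)}$. It is a disjoint union of intervals of length at least $\Lambda$. An interval of length $\ell$ contains $\lfloor\ell/\Lambda\rfloor$ or $\lceil\ell/\Lambda\rceil$ coordinates of each class, and these numbers differ by a factor of at most two. This proves the second claim. ∎

### C. Binomial Estimates

Put $\Delta=m-\epsilon\Lambda$, $i_0=\lfloor\epsilon\Lambda\rfloor$, $m_1=\lceil m\rceil$, and $b_*=b_{m_1}$. Let $\psi(s)=\ln(1-\epsilon+\epsilon e^s)$, and define $\lambda$ by $\psi'(\lambda)=m/\Lambda$. Set

$$\zeta=\lambda\sqrt\Lambda,\qquad I=\lambda m-\Lambda\psi(\lambda),\qquad v=\min\{\epsilon(1-\epsilon),\rho(1-\rho)\}.$$

Since $q\to0$, the central limit theorem gives $\Delta/\sqrt\Lambda\to\infty$. Also, $\lambda$ is bounded and $v\le\psi''\le1/4$ on $[0,\lambda]$. Therefore

$$v\lambda\Lambda\le\Delta\le\lambda\Lambda/4,\qquad v\zeta^2/2\le I\le\zeta^2/8,\qquad\zeta\to\infty.\tag{6}$$

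The ratio $b_{j+1}/b_j=\frac{(\Lambda-j)\epsilon}{(j+1)(1-\epsilon)}$ is at most $e^{-\lambda}$ for $j\ge m$. It equals $e^{-\lambda(1+o(1))}$ for $m\le j\le m+2+1/\lambda$. Together with Stirling's formula, this gives

$$b_*\asymp e^{-I}/\sqrt\Lambda,\qquad q\asymp b_*/\lambda\asymp e^{-I}/\zeta .\tag{7}$$

Fix a small $\tau\in(0,\epsilon/2)$. Put $\eta=\tau v/8$ and $m_0=\lceil m-\eta\Delta\rceil$. A window is *heavy* if $S_t>m_0$.

**Lemma 6.** *(a) For all large $\Lambda$,*

$$\sum_{m_0<j\le m_1}(b_j-b_*)\ge2(m_0-i_0)\,b_* .$$

*(b) Fix any interval of at most $2\Lambda$ starting points. The probability that two windows starting in it, more than $\tau\Lambda$ apart, are both heavy is $o(q)$, uniformly in the interval.*

*Proof.* (a) For $j\ge m_0$ we have $b_{j+1}/b_j\le\epsilon\Lambda/j\le(1+\Delta/(2\Lambda))^{-1}$. All terms of the sum are thus nonnegative. Since $\Delta^2/\Lambda\to\infty$, the ratio $b_j/b_*$ tends to infinity uniformly over $m_0<j\le m-\eta\Delta/2$. There are at least $\eta\Delta/2-2$ such indices, whereas $m_0-i_0\le\Delta+2$.

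(b) Divide the interval into $O(1)$ cells of length at most $\kappa\Lambda$, where $\kappa=\min\{\tau/2,\eta^2v^2/2\}$. In a cell that begins at $t_0$,

$$S_t-S_{t_0}=\sum_{i=t_0}^{t-1}(u_{i+\Lambda}-u_i).$$

The summands are independent, centered, and lie in $[-1,1]$. By the maximal Hoeffding inequality and (6), this difference exceeds $\eta\Delta$ somewhere in the cell with probability at most $e^{-\eta^2\Delta^2/(2\kappa\Lambda)}\le e^{-\zeta^2}$.

If this happens in no cell, the event in (b) gives two cell starts $t,t'$ with $S_t,S_{t'}\ge m-2\eta\Delta$ and $d=\min\{|t-t'|,\Lambda\}\ge\tau\Lambda/2$. Apply Markov's inequality to $e^{\lambda(S_t+S_{t'})/2}$. The probability for a given pair is at most

$$\exp\big(-\lambda(m-2\eta\Delta)+(\Lambda-d)\psi(\lambda)+2d\,\psi(\lambda/2)\big).$$

We have $\psi(\lambda)-2\psi(\lambda/2)\ge v\lambda^2/4$ and $2\eta\lambda\Delta\le\eta\zeta^2/2$. The last display is therefore at most $e^{-I-\tau v\zeta^2/16}$. There are $O(1)$ pairs, and both error terms are $o(q)$ by (6) and (7). ∎

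### D. Frames With Rare Failures

We prove Proposition 3 when $Tq\to0$. Call an alarm heavy if its window is heavy. Let $Y(u)$ be the number of coordinates $s$ with $u_s=1$ that lie in the window of a heavy raised alarm. We estimate $\mathbb E[Y(u)]$ from both sides.

*Lower bound.* For each $s$, apply Lemma 4 to the increasing events $D_t\cap\{S_t>m_0\}\cap\{u_s=1\}$, over the windows that contain $s$. Summing over $s$ gives $\mathbb E[Y(u)]\ge\mathbb E[Y(\tilde u)]$.

For $j>m_0$, every window of $u^{(j)}$ is heavy. The first $j$ classes are exchangeable, so $\mathbb E[Y(u^{(j)})]=j\,\mathbb E[F_j]$. Hence

$$\mathbb E[Y(u)]\ge m_0\,\mathbb E\Big[\sum_{j>m_0}b_jF_j\Big].\tag{8}$$

Let $\mathcal A$ be the event that $u^{(i_0)}$ raises no alarm. Lemma 4 gives $\Pr(\mathcal A^c)\Pr\{B\ge i_0\}\le P$, so $\Pr(\mathcal A)\ge1-2P$. On $\mathcal A$ we have $F_j=0$ for $j\le i_0$, and therefore

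$$\sum_{j>m_0}b_jF_j=\Big[b_*\sum_jF_j+\sum_{j>m_1}(b_j-b_*)F_j\Big]+\Big[\sum_{m_0<j\le m_1}(b_j-b_*)F_j-b_*\sum_{i_0<j\le m_0}F_j\Big].\tag{9}$$

For $j>m_1$ we have $b_j\le b_*$ and $F_j\le T$. By Lemma 5, the first bracket is at least

$$b_*T(\Lambda-m)+T\sum_{j>m_1}(b_j-b_*)=T\Big(b_*(m_1-m)+\sum_{j>m_1}b_j\Big)=Tq.$$

By Lemma 5, each $F_j$ with $j\le m_0$ is at most twice $\min_{m_0<j\le m_1}F_j$. Lemma 6(a) then shows that the second bracket is nonnegative. Thus

$$\mathbb E[Y(u)]\ge m_0(1-2P)\,Tq.\tag{10}$$

*Upper bound.* Let $t_1$ be the first heavy raised alarm, if there is one. Every coordinate $s$ counted by $Y$ satisfies $s\ge t_1$ and falls into one of three cases.

1. $s<t_1+(1+\tau)\Lambda$. At most $S_{t_1}+\tau\Lambda+1$ counted coordinates are of this kind. By Chernoff's bound, some window has weight above $m+\tau\Lambda$ with probability at most $ne^{-I-2\tau^2\Lambda}$. By (7), this case contributes at most $(m+2\tau\Lambda+1)P+o(nq)$ in expectation.

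2. $s\ge t_1+2\Lambda-1$. Then some alarm is raised in a window that ends at or before $s-\Lambda$. This event is independent of the event that $s$ is counted, which depends only on coordinates within distance $\Lambda-1$ of $s$. This case contributes at most $P\,\mathbb E[Y(u)]$.

3. Otherwise, $s$ lies in a heavy window $\mathcal W_t$ with $t>t_1+\tau\Lambda$, and both $t_1$ and $t$ lie in $(s-2\Lambda,s]$. By Lemma 6(b), this case contributes $o(nq)$.

Combining these cases with (10), $m_0\ge m-\tau\Lambda$, and $n=T\Lambda$, we obtain

$$(1-P)(1-2P)(m-\tau\Lambda)\,Tq\le(m+2\tau\Lambda+1)\,P+o(\Lambda Tq).$$

We may assume $P\le Tq$, so that $P\to0$. Since $m\ge\epsilon\Lambda$, it follows that $\liminf P/(Tq)\ge(\epsilon-\tau)/(\epsilon+2\tau)$. Letting $\tau\to0$ proves the proposition in this case. ∎

*Remark.* The argument also gives a nonasymptotic bound whenever $\epsilon\Lambda<m\le\Lambda$. Take $m_0=i_0$, so that the last sum in (9) is empty. Fewer than $2\Lambda$ coordinates fall outside case 2. Hence

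$$P\ge\frac{\lfloor\epsilon\Lambda\rfloor}{2\Lambda}\,(1-3P)\,T\bar B(m).\tag{11}$$

### E. Long Frames

Now suppose that $\liminf Tq>0$. By (6) and (7), $T$ grows faster than every power of $\zeta$. Put $T_0=\lceil\zeta^3\rceil$ and $K=\lfloor T/(T_0+1)\rfloor$.

Divide the frame into $T$ periods of length $\Lambda$. Form $K$ *segments* of $T_0$ periods, each followed by one separating period. Call all $J=T-KT_0$ periods outside the segments *separators*. Then $J=o(T/\zeta^2)$.

Condition on the pattern in the separators. By Chebyshev's inequality, its weight is at least $J(\epsilon\Lambda-\Delta)=J(m-2\Delta)$ with probability $1-o(1)$. Assume that this holds and that the conditional probability of raising no alarm is positive.

No window meets two segments. The segments therefore carry independent alarm systems, with alarm probabilities $P_i$. Let $T_0\mu_i$ be the largest weight of a pattern in segment $i$ that raises no alarm. These patterns can be combined with the fixed separators without raising an alarm, so

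$$T_0\sum_{i=1}^K(\mu_i-m)\le2J\Delta.\tag{12}$$

If some $\mu_i<m-2\Delta$, then $1-P_i=o(1)$ by Chebyshev's inequality. Suppose instead that all $\mu_i\ge m-2\Delta$. We claim that, uniformly in $i$,

$$P_i\ge(1-o(1))\,T_0\big[q-b_*(\mu_i-m)\big]^+.\tag{13}$$

The bracket is a supporting line of $\bar B$ at $m$. It is at most $q^\circ=q+2b_*\Delta=O(\zeta^2q)$. We may assume that it is positive, so that $\mu_i\le m+o(\Lambda)$.

Define $\mu^\circ$ by $\bar B(\mu^\circ)=q^\circ$, and put $\mu=\max\{\mu_i,\mu^\circ\}$. Segment $i$ has budget $T_0\mu$, and $T_0\bar B(\mu)=O(\zeta^5q)\to0$. Section III-D, with $\rho$ replaced by $(1+\rho)/2$, gives $P_i\ge(1-o(1))T_0\bar B(\mu)$. The value $\bar B(\mu)$ is at least the bracket, by convexity if $\mu=\mu_i$ and by the definition of $q^\circ$ otherwise. This proves (13).

Summing (13) and using (12), we get

$$\sum_iP_i\ge(1-o(1))\,(KT_0q-2Jb_*\Delta)=(1-o(1))\,Tq.$$

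Averaging over the separators yields $1-P\le e^{-(1-o(1))Tq}+o(1)$. This completes the proof of Proposition 3. ∎

## IV. Finite-Length Scaling of Arbitrary Codes Under Window Decoding

### A. Linear Codes: Proof of Theorem 2

Let $u$ be the erasure pattern. For $1\le t\le n$, consider the event that some codeword $w$ has the following properties:

- $w_1=\dots=w_{t-1}=0$ and $w_t\ne0$;
- $w$ vanishes at every unerased coordinate in $[t,t+\Lambda-1]\cap[1,n]$.

This event is increasing and is determined by one window. If $|u|>n-k$, some nonzero codeword is supported on the erasures, and the event occurs at its first nonzero coordinate. These events therefore form an alarm system with budget $n-k$.

When the event at $t$ occurs, adding a multiple of $w$ to the transmitted word changes no output available at the deadline for $x_t$. Thus $x_t$ is uniform given those outputs. A decoder that never guesses fails, and any other decoder errs with probability at least $1-1/|\mathbb F|$. Proposition 3 gives both lower bounds.

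For attainability, put $m=(n-k)/T$. Use $T$ Reed–Solomon codes of length $\Lambda$ with redundancies $r_i\in\{\lfloor m\rfloor,\lceil m\rceil\}$ that sum to $n-k$. Their failure probabilities $\bar B(r_i)$ tend to zero uniformly and sum to $Tq$. The FER is therefore $(1+o(1))(1-e^{-Tq})$. ∎

For nonlinear codes, and for the BSC, decoding failure need not be an increasing event. The rest of this section handles this difficulty and proves Theorem 1.

### B. Reduction to Local Decisions

Take any code with at least $2^{nR}$ words and any window decoder, with FER $P_{\mathsf f}$. Put

$$N=\lceil\Lambda^{4/5}\rceil,\quad W=\lceil\Lambda/N\rceil+1,\quad\Lambda'=NW,\quad L=TW,\quad n'=T\Lambda'.$$

Then $\ell=\Lambda'-\Lambda$ lies in $[N,2N)$. Append to the code $T$ independent block codes of length $\ell$, each carrying $k_0=\lfloor\ell C-2\chi z\sqrt\ell\rfloor$ bits. By (2) with $g=\chi z\sqrt\ell$, each can be chosen to fail with probability at most $2e^{-2z^2}$. The extended code $\mathcal C'$ has length $n'$, at least $2^{k'}$ words with $k'=nR+Tk_0$, and FER

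$$P'_{\mathsf f}\le P_{\mathsf f}+o(TQ(z)).\tag{14}$$

Divide $\mathcal C'$ into $L$ positions of $N$ bits. From now on, $x_a$ and $y_a$ denote whole positions. Since $\Lambda'\ge\Lambda+N$, position $a$ is decided from $y_1,\dots,y_{a+W-1}$. Indices beyond $L$ are omitted throughout.

**Lemma 7.** *Without increasing $P'_{\mathsf f}$, the decision on position $a$ can be taken to be a function $\varphi_a(\hat x_{<a},y_a,\dots,y_{a+W-1})$ of the earlier decisions and the current window.*

*Proof.* We may take the decoder to be deterministic. Modify its rules in decreasing order of $a$, and suppose that the later rules already have the required form. Fix $y_1,\dots,y_{a+W-1}$, which determine the earlier decisions $w=\hat x_{<a}$. Deciding $w'$ at position $a$ contributes to the success probability the amount

$$\frac{\Pr\{y_{<a}\mid w\}}{|\mathcal C'|}\sum_{x\in\mathcal C':\,x_{<a}=w,\ x_a=w'}\Pr\{y_a,\dots,y_{a+W-1}\mid x\}\,\Pr\{\mathcal S\mid x,y_a,\dots,y_{a+W-1}\}.$$

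Here $\mathcal S$ is the event that all later rules are correct when given the true past. The factor in front does not depend on $w'$, and the sum does not depend on $y_{<a}$. A maximizing $w'$ can thus be chosen as a function of $w$ and the window. ∎

The frame is now in error whenever some $\varphi_a$ errs on being given the true past.

Let $u\in\{0,1\}^{n'}$ be i.i.d. Bernoulli($\epsilon$), and let $c_a$ be its weight in position $a$. We will generate the channel noise from the counts $c_a$ and auxiliary randomness $\omega$, with $u$, $\omega$, and $x$ independent. For each $(x,\omega)$, we define alarms on $u$ with window length $\Lambda'$. Define $M'$ by

$$\chi(M'-\epsilon n')=n'C-k'+A\,LW\log_2\Lambda,\tag{15}$$

where $A$ is a sufficiently large constant. Call $(x,\omega)$ *exceptional* if some pattern of weight greater than $M'$ raises no alarm. We will verify two properties for each channel:

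- **(P1)** The probability of an alarm is at most $P'_{\mathsf f}+o(TQ(z))$.
- **(P2)** The pair $(x,\omega)$ is exceptional with probability $o(1)$.

### C. The Binary Erasure Channel

Let $\omega$ consist of independent uniform orderings of the bits in each position. Erase the first $c_a$ bits of position $a$ in its ordering. This generates the BEC exactly.

Raise alarm $a$ if $\varphi_a$, given the true past, errs for *every* choice of erasure counts $c'_b\in[c_b,N]$, $a\le b<a+W$. This event is increasing in $u$ and is determined by one window. It implies an error with the actual counts, so (P1) holds.

Fix $\omega$ and let $x$ be exceptional, with a witnessing pattern whose counts satisfy $\sum_ac_a>M'$. Record:

- the counts $c_a$;
- for each window, one choice of counts $c'_b\ge c_b$ for which its rule is correct;
- the fewer than $n'-M'$ bits of $x$ left unerased by the counts $c_a$.

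These data determine the outputs used by every rule, so running the rules in order recovers $x$. At most $(N+1)^{(W+1)L}2^{n'-M'}$ codewords are therefore exceptional. By (15), this is $o(2^{k'})$ for large $A$, which proves (P2).

### D. The Binary Symmetric Channel

Let $\omega$ consist of independent random walks $\xi_a(\cdot)$ on $\{0,1\}^N$. Each starts at zero and flips one uniformly chosen coordinate per step. Let $\sigma_a(c)$ be the first time at which $\xi_a$ has weight $c$. This time is increasing in $c$, and $\xi_a(\sigma_a(c))$ is uniform among vectors of weight $c$. Adding $\xi_a(\sigma_a(c_a))$ to $x_a$ thus generates the BSC exactly.

Let $[c^-,c^+]$ be the set of integers within $(z+\ln\Lambda)\sqrt N$ of $\epsilon N$. Raise alarm $a$ if $\varphi_a$, given the true past, errs for every choice of noise weights $c'_b\in[\max\{c_b,c^-\},c^+]$, $a\le b<a+W$. In particular, the alarm is raised if no such choice exists. This event is increasing and is determined by one window.

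By Hoeffding's inequality, some $c_a$ lies outside $[c^-,c^+]$ with probability at most $2Le^{-2(z+\ln\Lambda)^2}=o(TQ(z))$. Otherwise an alarm implies a frame error, so (P1) holds.

Until it reaches $c^+$, the weight of each walk has a positive drift bounded away from zero. Hence $\Pr\{\sigma_a(c^+)>N^2\}\le e^{-\Omega(N^2)}$. Since $TQ(z)=O(1)$, we have $L=e^{O(z^2+\ln\Lambda)}$. With probability $1-o(1)$, all these hitting times are thus at most $N^2$.

Suppose this holds and $(x,\omega)$ is exceptional. Then there are counts $\hat c_a\in[c^-,c^+]$ with $\sum_a\hat c_a>M'$, and times $r_b\le r_{a,b}\le N^2$, such that:

- $\xi_a(r_a)$ has weight $\hat c_a$ for every $a$;
- every rule $\varphi_a$ is correct on the outputs $x_b\oplus\xi_b(r_{a,b})$, $a\le b<a+W$.

There are $2^{O(LW\log\Lambda)}$ choices of counts and times. Fix one, and consider the event that these two conditions hold.

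On this event, $x$ is a fixed function of the $n'$ bits $x_a\oplus\xi_a(r_a)$ and of the steps that each walk takes after time $r_a$. Those later steps are independent of $x$ and of the vectors $\xi_a(r_a)$. By symmetry, any given value of $\xi_a(r_a)$ of weight $\hat c_a$ has probability at most $\binom N{\hat c_a}^{-1}$. Conditioning on the later steps and summing over the $2^{n'}$ values of the $n'$ bits, we find that the event has probability at most

$$2^{n'-k'}\prod_a\binom N{\hat c_a}^{-1}.$$

For $c\in[c^-,c^+]$, Stirling's formula gives

$$\log_2\binom Nc\ge Nh_2(\epsilon)+\chi(c-\epsilon N)-O\big((z+\ln\Lambda)^2\big),$$

and the error term is $O(W)$. The union bound over all choices is therefore at most

$$2^{\,n'C-k'-\chi(M'-\epsilon n')+O(LW\log\Lambda)}.$$

By (15), this tends to zero for large $A$, which proves (P2).

### E. Frame Error Probability: Proof of Theorem 1

If $(x,\omega)$ is not exceptional, the alarms form a system with window length $\Lambda'$ and budget $M'$. Put $m'=M'/T$. From (15) and the choice of $k_0$,

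$$\chi(m'-\epsilon\Lambda')=z\sqrt{V\Lambda}+O\big(\Lambda^{2/5}(z+\ln\Lambda)\big).$$

Since $\Lambda'/\Lambda=1+O(\Lambda^{-1/5})$ and $z=o(\Lambda^{1/20})$,

$$z'=\frac{m'-\epsilon\Lambda'}{\sqrt{\epsilon(1-\epsilon)\Lambda'}}=z+O\big(\Lambda^{-1/10}(z+\ln\Lambda)\big)=z+o(1/z).$$

By (1), the binomial tail for length $\Lambda'$ at $m'$ is $(1+o(1))Q(z)$. Proposition 3 and (P2) show that an alarm occurs with probability at least $(1-o(1))(1-e^{-TQ(z)})$. Because $TQ(z)$ is bounded, the error terms in (P1) and (14) are negligible relative to this quantity. This proves the lower bound in (4).

For the upper bound, apply (2) with length $\Lambda$, $k=\lceil\Lambda R\rceil$, and $g=z^2$. By (1), and since $2^{-z^2}=o(Q(z))$, the resulting code has error probability at most $(1+o(1))Q(z)$. Using it $T$ times gives latency $\Lambda$ and the FER in (4). ∎

## V. Numerical Results

We compare (4) with the prediction (3). This comparison is only illustrative, since (3) is an approximation and (4) is asymptotic.

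For the $(5,10)$ ensemble, [1] reports $\epsilon^*=0.4994$, $\breve\gamma\approx2.1$, $\breve\nu\approx0.424$, and $\breve\theta\approx1.64$. Take $W=10$, so that $\Lambda=14N$, and neglect the rate loss due to termination. The exponent in (3) is about $5.2\,N(\epsilon^*-\epsilon)^2$. The optimal exponent at the same latency is $z^2/2\approx28\,N(C-R)^2$. At the level of exponents, a change of code and decoder can thus shorten the latency by a factor of about $5.4$, and no more.

Now take $N=2000$, so that $\Lambda=28\,000$, with rate $1/2$ and a failure rate of $10^{-5}$ per $\Lambda$ bits. The prediction (3) requires a gap to capacity of about $0.038$, while (4) requires about $0.013$. For linear codes, decoders that never guess, and small FER, the nonasymptotic bound (11) already requires a gap of about $0.012$.

## VI. Conclusion

We determined the optimal FER under window decoding up to a factor $1+o(1)$ in two settings: all codes near the capacity of the BEC and the BSC, in the regime of Theorem 1, and linear codes over large-field erasure channels, under the conditions of Theorem 2. In both, the constant failure rate along the frame that [1] attributes to a single decoding wave is unavoidable for every code, and its smallest value is achieved by independent blocks.

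The results concern frame errors and place no limit on complexity. They do not rule out gains from coupling in decoding cost or in bit error rate. We also leave open the case of bounded $z$. It would be settled for linear erasure codes if every alarm system with an integer budget $m$ per period satisfied $1-P\le(1-\bar B(m))^T$ exactly, which we have not proved.

## References

[1] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC," arXiv:2003.04421, 2020.

[2] S. Kudekar, T. J. Richardson, and R. L. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[3] A. R. Iyengar *et al.*, "Windowed decoding of protograph-based LDPC convolutional codes over erasure channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

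[4] P. M. Olmos and R. L. Urbanke, "A scaling law to predict the finite-length performance of spatially-coupled LDPC codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[5] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "Finite-length scaling of SC-LDPC codes with a limited number of decoding iterations," arXiv:2203.08880, 2022.

[6] C. Rachinger, J. B. Huber, and R. R. Müller, "Comparison of convolutional and block codes for low structural delay," *IEEE Trans. Commun.*, vol. 63, no. 12, 2015.

[7] M. S. Pinsker, "Bounds of the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, no. 4, 1967.

[8] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[9] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," arXiv:1512.06298, 2015.

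[10] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Exact moderate deviation asymptotics in streaming data transmission," arXiv:1604.06848, 2016.

[11] P.-W. Su, Y.-C. Huang, S.-C. Lin, I.-H. Wang, and C.-C. Wang, "Random linear streaming codes in the finite memory length and decoding deadline regime—Part I: Exact analysis," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] A. Badr, P. Patil, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "Layered constructions for low-delay streaming codes," arXiv:1308.3827, 2013.

[13] J. Mykkeltveit, "A proof of Golomb's conjecture for the de Bruijn graph," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

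[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, 1980.
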